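# The Exact Order of the Aliasing Channel in Fourier Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer bounds for Fourier Neural Operators (FNOs) pay for a change of mesh through an aliasing term: the change in the retained output modes when one input is processed on two grids. For $H^s$ inputs on a grid with $N$ points per axis, known estimates give this term the order $N^{-s}$ of ordinary discretization error. We determine its worst-case size up to constants, at every fixed depth, for GELU, tanh and similar activations. Under mesh refinement in dimension $d$ with mode cutoff $K$, it has exact order
$$(K+1)^{d/2}N^{-2s}(1-2K/N)^{-(s-d/2)}.$$
This is one case of a law that also covers oversampled inputs. The convergence order is a staircase in the oversampling ratio, with a step of height $s-d/2$ at every multiple of one half, and the law resolves the transitions between steps. We also reduce the whole mesh term of the transfer bound to $N^{-2s}$ in two settings: Fourier-truncated inputs at fixed $K$, and point samples of stationary data with squared loss.

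## 1 Introduction

An FNO (Li et al., 2021) can be evaluated on any sufficiently fine grid, but its prediction depends on the grid. Kawada (2026) splits the transfer error of an FNO into four channels: complexity, discretization, distribution shift and aliasing. The last compares the retained modes of a coarse-grid output with those obtained by interpolating the input to another grid and running the network there. In two dimensions it is estimated by $(2K+1)N^{-s}$. On that estimate, aliasing decays no faster than discretization error.

We ask whether the two channels really have the same order. They do not. Under refinement, both grids receive the same band-limited input, so nothing folds at linear order. A frequency high enough to fold must be assembled from several input frequencies, and each high frequency carries a small amplitude. Counting these interactions gives three regimes:

1. At fixed $K$, the aliasing channel has order $N^{-2s}$.
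2. As $K$ approaches Nyquist, it rises to $N^{-s}$ and no further.
3. When the grid oversamples the input, the order improves in discrete steps.

**Contributions.**

(C1) Matching upper and lower bounds on aliasing as a function of the mode cutoff, the input bandwidth and both grid sizes (Theorem 1).

(C2) The exact order of Kawada's envelope under refinement, and a counterpart of the 3/2 dealiasing rule for non-polynomial activations (Corollaries 1 and 2).

(C3) A finite-sample transfer bound with a doubled mesh exponent (Theorem 2).

## 2 Related Work and Gap Positioning

Table 1 lists the nearest results.

Table 1: Aliasing estimates for pointwise nonlinearities on periodic grids.

| Reference | Nonlinearity | Conclusion | Oversampling | Two-sided rate |
|---|---|---|---|---|
| Orszag (1971) | quadratic | exact removal | ✓ | — |
| Rodríguez-Muñoz & Torralba (2022) | one activation | bound by polynomial approximation error | ✓ | — |
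| Lanthaler et al. (2024) | deep FNO | $O(N^{-s})$ | — | — |
| Kawada (2026), $d=2$ | deep FNO | $O((2K+1)N^{-s})$ | — | — |
| **This work** | deep FNO | exact order | ✓ | ✓ |

Lanthaler et al. (2024) bound the grid error through the Sobolev norms of the hidden states, and we use their layerwise error recursion. Bendahi et al. (2026) extend that analysis to other kernels and rougher activations. Sobolev norms alone cannot give more than $N^{-s}$. Our gain comes from the fact that hidden states are smooth functions of band-limited fields.

Gao et al. (2025) bound the mismatch between two resolutions from above. Subedi and Tewari (2026) bound the fine-grid risk by twice the coarse-grid risk plus $O(N^{-2\alpha})$ for $\alpha$-Hölder outputs, $\alpha\le1$. An excess-risk bound needs that factor to be one, as it is in Theorem 2.

Alias-free architectures commonly upsample by two before each activation (Karras et al., 2021; Raonić et al., 2023). Current advice is to choose the factor by experiment or by inspecting a polynomial expansion (Duruisseaux et al., 2025). We know of no earlier determination of the Sobolev convergence order that a given factor provides.

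Three of our tools are classical in spirit. Expansion around a low-frequency part comes from paralinearization (Bony, 1981). Separating aliases by translation comes from phase-shift dealiasing (Patterson & Orszag, 1971). The stationary case of Theorem 2 uses adjoint error analysis, a standard source of doubled orders (Giles & Süli, 2002).

## 3 Setup

Work on the unit torus $\mathbb T^d$, with $s>d/2$ and $\gamma:=s-d/2$. Write $\|\cdot\|$ for the $L^2$ norm and $\|f\|_{H^s}^2=\sum_k\langle k\rangle^{2s}|\hat f(k)|^2$, where $\langle k\rangle^2=1+|k|^2$. Let $Q_M=\{k\in\mathbb Z^d:\|k\|_\infty\le M\}$. Let $\mathcal T_M$ be the functions with spectrum in $Q_M$, and $\Pi_M$ the projection onto them.

Let $D_N$ be sampling on the uniform $N^d$ grid and $\|\cdot\|_N$ the root mean square on that grid. Let $D_N^{-1}$ be trigonometric reconstruction, with Nyquist coefficients split evenly when $N$ is even, and put $I_N=D_N^{-1}D_N$. For $K<N/2$, the contamination $\varepsilon_Nf:=\Pi_K(I_Nf-f)$ satisfies
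$$\widehat{\varepsilon_Nf}(k)=\sum_{m\ne0}\hat f(k+mN),\qquad k\in Q_K.\tag{1}$$

**Networks.** An FNO of depth $L\ge1$ and width $W\ge1$ is
$$v_0=\mathcal P_{\rm in}a,\qquad z_t=(W_t+\mathcal K_t)v_t+b_t,\qquad v_{t+1}=\sigma(z_t),\qquad G(a)=\mathcal P_{\rm out}v_L.$$
Here $\mathcal P_{\rm in},\mathcal P_{\rm out},W_t$ are matrices and $b_t$ is a vector. Each $\mathcal K_t$ is a matrix Fourier multiplier supported on $Q_K$ that preserves real functions.

The grid states $v_t^N$ start from $D_Nv_0$ and use $\mathcal K_t^N=D_N\mathcal K_tD_N^{-1}$ in place of $\mathcal K_t$. We set $G_N(a)=D_N^{-1}\mathcal P_{\rm out}v_L^N$ and $G_\infty=G$.

**Assumption 1** (Norm bounds and activation). *Fix $B_x,B_y,\theta>0$.*

(S1) *Inputs and labels are real, with $\|a\|_{H^s}\le B_x$ and $\|u\|_{H^s}\le B_y$.*

(S2) *The class $\mathcal G_{K,L,W}$ consists of all such networks whose linear maps and biases have norm at most $\theta$.*

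(S3) *The activation is real analytic and nonconstant, has a finite limit at $-\infty$, and has bounded $\sigma'$ and $\sigma''$.*

GELU, tanh, sigmoid, softplus and SiLU satisfy (S3). The upper bounds use only $\sigma\in C^\infty$ and the two derivative bounds.

**Aliasing envelopes.** With suprema over (S1) and (S2), Kawada's worst-case envelope is
$$\mathcal A_{\sup}(K;N,N'):=\sup_{G,\,a}\big\|\Pi_K\big(I_{N'}G_N(a)-G_{N'}(I_Na)\big)\big\|.$$
To make the input bandwidth a separate parameter, define
$$\mathcal A(K,M;N,N'):=\sup_{G,\ a\in\mathcal T_M}\big\|\Pi_K\big(G_N(a)-G_{N'}(a)\big)\big\|.$$

**Standard facts.** We use the following (Canuto et al., 2006; Taylor, 2011, Ch. 13).

(F1) $H^s$ is an algebra, and $\sum_{\|k\|_\infty\ge\lambda}|\hat f(k)|\le C(1+\lambda)^{-\gamma}\|f\|_{H^s}$.

(F2) For smooth $F$ and $\|v\|_{H^s}\le B$, the norm $\|F(v)\|_{H^s}$ is bounded in terms of $B$ and finitely many derivatives of $F$ on a ball determined by $B$.

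(F3) $\|I_Nf\|_{H^s}\le C\|f\|_{H^s}$ and $\|I_Nf-f\|\le CN^{-s}\|f\|_{H^s}$.

By (F2), the continuum states $v_t,z_t$ are bounded in $H^s$ uniformly over the class and over $K$. No hidden-state assumption is needed.

**Notation summary.**

| Symbol | Meaning |
|---|---|
| $K$, $\kappa=K+1$ | Mode cutoff |
| $M$ | Input bandwidth |
| $N,N'$ | Grid points per axis |
| $\gamma=s-d/2$ | Smoothness in excess of continuity |
| $k^l$ | Coordinate $l$ of a frequency $k$ |

Constants in $\lesssim$ and $\asymp$ may depend on $d,s,\sigma,L,W,\theta,B_x,B_y$, the numbers of channels, and the integer $q$ below. They do not otherwise depend on $K,M,N,N'$.

## 4 Main Theorem

The lowest frequency that folds into the retained band is $N-K$. Measure it in units of the input bandwidth:
$$N-K=qM+r,\qquad q\in\mathbb Z,\quad -M/2<r\le M/2.$$
Define
$$T(\lambda):=M^{-qs}\,(\lambda M^{d-1})^{(q-2)/2}\,\big(\min(\lambda,\kappa)\,\kappa^{d-1}\big)^{1/2},$$
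$$\Phi:=\mathbf 1_{\{r\le0\}}\,T(1+|r|)+\max_{\lambda\in\mathbb N,\ |r|<\lambda\le M}\lambda^{-\gamma}\,T(\lambda).\tag{2}$$

**Theorem 1** (Exact order of aliasing). *Assume:*

*(A1) $0\le K\le M\le N/2$, with $M\ge1$ and $K<N/2$,*

*(A2) $N<N'\le\infty$,*

*(A3) Assumption 1.*

*Then*
$$\mathcal A(K,M;N,N')\asymp\Phi.$$
*Moreover, $\|D_N(G_N(a)-G(a))\|_N\lesssim\Phi$ for every network in the class and every input $a\in\mathcal T_M$ satisfying (S1).*

The first term of (2) comes from $q$ frequencies near the band edge, whose sum reaches $N-K$ only if $r\le0$. The second comes from $q$ such frequencies together with one more of size $\lambda$. Longer interactions and additional layers change only the constant. So does the choice of $N'$: passing to $N+1$ points costs as much as passing to the continuum.

**Corollary 1** (The aliasing channel under refinement). *For $N\ge3$, $K<N/2$ and $N'>N$,*
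$$\mathcal A_{\sup}(K;N,N')\asymp\Psi(K,N):=(K+1)^{d/2}\,N^{-2s}\,(1-2K/N)^{-\gamma}.$$

For $d=2$ and $K\le N/4$ this is $(2K+1)N^{-2s}$. Kawada's prefactor is therefore the right one, and the exponent doubles. At the largest cutoff the order is $N^{-s}$, where the earlier estimate gives $N^{1-s}$.

**Corollary 2** (Oversampling staircase). *Fix $\rho>1$. Let $K=M\to\infty$, $N=2\rho M+O(1)$ and $N'>N$. Then $\mathcal A\asymp M^{-\omega(\rho)}$, where for integers $p$*
$$\omega(\rho)=\begin{cases}s+(p-1)\gamma,& p<2\rho<p+1,\\[2pt] s+(p-2)\gamma+\min\{\gamma,\,(p-2)/2\},&2\rho=p.\end{cases}$$

**Remark 1** (Origin of the usual rate). Since $G_N(a)=G_N(I_Na)$, the last assertion of Theorem 1 gives $\|D_N(G_N(a)-G(I_Na))\|_N\lesssim\Psi(K,N)$ for every input in (S1). Up to this error, the discrete FNO is the continuum FNO applied to the interpolated input. Away from Nyquist, any grid error of order $N^{-s}$ is thus caused by sampling the input.

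**Remark 2** (Direction matters). If $N>2N'$ and $K<N'/2$, then $\mathcal A_{\sup}(K;N,N')\gtrsim N'^{-s}$ (Appendix G). Coarsening can fold the input itself.

## 5 Proof Roadmap and Main Reduction

Throughout, (A1) holds. It implies $q\ge1$. If $q=1$, then $r\ge1$ and $K\ge M/2$, so $T(\lambda)\asymp M^{-s}$ for $1\le\lambda\lesssim M$. In every case, comparable arguments give comparable values of $T$, and
$$T(M)\asymp\kappa^{d/2}M^{-q\gamma-d},\qquad\Phi\gtrsim M^{-(q+1)\gamma-d}.\tag{3}$$
For $\xi\in\mathbb Z^d$ put $\Lambda_\xi f=(\hat f(\xi-k))_{k\in Q_K}\in\ell^2(Q_K)$, and let $\xi_N=(N,0,\dots,0)$. The next three lemmas are proved in Appendices A–C.

**Lemma 1** (Reduction to products). *Let $F:\mathbb R^m\to\mathbb R$ be smooth, let $v\in\mathcal T_M$ be $\mathbb R^m$-valued with $\|v\|_{H^s}\le B$, and let $A>0$. Up to a uniform error $CM^{-A}$, the function $F(v)$ is a sum of at most $C$ products of at most $C$ elements of $\mathcal T_M$, each of $H^s$ norm at most $C$. The constant depends only on $A,B,m,d,s$ and finitely many derivatives of $F$ on a ball.*

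**Lemma 2** (Collisions in a product). *If $f_1,\dots,f_J\in\mathcal T_M$ and $\|\xi\|_\infty\ge N$, then*
$$\|\Lambda_\xi(f_1\cdots f_J)\|_2\le C_J\,\Phi\prod_i\|f_i\|_{H^s}.$$

**Lemma 3** (Extremal inputs). *There are $p\in\{q,q+1\}$ and a real scalar $a\in\mathcal T_M$ with $\|a\|_{H^s}\le1$ such that $\|\Lambda_{\xi_N}(a^p)\|_2\gtrsim\Phi$.*

**One nonlinearity.** For $F,v$ as in Lemma 1 and every $\tilde N\ge N$,
$$\|\varepsilon_{\tilde N}F(v)\|+\|\Lambda_{\xi_N}F(v)\|_2\lesssim\Phi.\tag{4}$$
To see this, apply Lemma 1 with $A=(q+1)\gamma+d$. Both operators have norm at most $2$ on continuous functions with the sup norm, so (3) handles the error. For a product $f$ of $J$ factors, (1) gives $\|\varepsilon_{\tilde N}f\|\le\sum_{m\ne0}\|\Lambda_{m\tilde N}f\|_2$. Only $\|m\|_\infty\le J$ contributes, and Lemma 2 bounds each term.

**Upper bound.** Unrolling the pointwise branches gives
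$$v_t=F_t(a,\mathcal K_0v_0,\dots,\mathcal K_{t-1}v_{t-1}),$$
where $F_t$ is smooth, with derivatives on each ball bounded uniformly over the class. All its arguments are bounded in $H^s$ and lie in $\mathcal T_M$, because $K\le M$. Hence (4) gives $\|\varepsilon_{\tilde N}v_t\|\lesssim\Phi$ at every layer.

Let $e_t=v_t^N-D_Nv_t$. The difference of the pre-activations on the grid is
$$\zeta_t=(W_t+\mathcal K_t^N)e_t+D_N\mathcal K_t\varepsilon_Nv_t.\tag{5}$$
Thus $e_0=0$ and
$$\|e_{t+1}\|_N\le\theta\|\sigma'\|_\infty\big(2\|e_t\|_N+\|\varepsilon_Nv_t\|\big).\tag{6}$$
It follows that $\|e_L\|_N\lesssim\Phi$, which is the last assertion of the theorem. Also
$$\Pi_K(G_N(a)-G(a))=\mathcal P_{\rm out}\big(\Pi_KD_N^{-1}e_L+\varepsilon_Nv_L\big)$$
has norm $\lesssim\Phi$. The same argument applies on the grid $N'$, and the triangle inequality gives $\mathcal A\lesssim\Phi$.

**Lower bound.** Use a single channel, with all $\mathcal K_t=0$ and all pointwise weights equal to $\theta$. Take the first bias to be $b$ and the others zero. Then $G(a)=F(a)$ and $G_N(a)=I_NF(a)$, where
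$$F(y)=H(\theta^2y+b),\qquad H=(\theta\sigma)\circ\cdots\circ(\theta\sigma)\quad(L\text{ times}).\tag{7}$$
The function $H$ is analytic, nonconstant, and has a finite limit at $-\infty$. It is therefore not a polynomial, and each of its derivatives has isolated zeros. Fix $|b|\le\theta$ so that $F'(0)$, $F^{(q)}(0)$ and $F^{(q+1)}(0)$ are nonzero.

We first rule out cancellation between Taylor orders. Take $a,p$ from Lemma 3, and set $\varphi(\tau)=\Lambda_{\xi_N}F(\tau a)$ for $0\le\tau\le B_x$. Then $\|\varphi^{(p)}(0)\|_2\ge c\Phi$. Applying (4) to $y\mapsto F^{(p+1)}(\tau y)y^{p+1}$ gives $\|\varphi^{(p+1)}(\tau)\|_2\le C\Phi$. For $p\tau\le B_x$,
$$\Big\|\sum_{l=0}^p(-1)^{p-l}\tbinom pl\varphi(l\tau)\Big\|_2=\Big\|\int_{[0,\tau]^p}\varphi^{(p)}(t_1+\dots+t_p)\,dt\Big\|_2\ge\tau^p(c-Cp\tau)\Phi.$$
Fix a small constant $\tau$. For some $l\le p$, the input $a_*=l\tau a$ satisfies (S1), and $f=F(a_*)$ has $\|\Lambda_{\xi_N}f\|_2\gtrsim\Phi$.

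Next we rule out cancellation between the grids. For the input $a_*(\cdot+y)$, coefficient $k\in Q_K$ of $G_N-G_{N'}$ is
$$\sum_{\xi\in\mathbb Z^d}\big(\mathbf 1_{N\mathbb Z^d}(\xi)-\mathbf 1_{N'\mathbb Z^d}(\xi)\big)\hat f(k+\xi)\,e^{2\pi i(k+\xi)\cdot y},$$
with $N'\mathbb Z^d$ read as $\{0\}$ when $N'=\infty$. Since $N'>N$, the point $\xi_N$ lies in the first lattice and not in the second. By Parseval in $y$, the squared mismatch has mean at least $\|\Lambda_{\xi_N}f\|_2^2$. Some translate therefore has mismatch $\gtrsim\Phi$. This proves Theorem 1. ∎

## 6 Consequences for Transfer

By Remark 1, the remaining obstacle to a doubled rate is the sampling of the input. Each of the following protocols removes it.

(P1) **Truncated inputs.** Let $M_N=\lceil N/2\rceil-1$. The loss on grid $N$ is $\ell_N=\ell(\Pi_KG_N(\Pi_{M_N}a),\Pi_Ku)$, where $\ell$ is jointly Lipschitz on bounded subsets of $L^2$. Its continuum version is $\ell_\infty=\ell(\Pi_KG(a),\Pi_Ku)$.

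(P2) **Stationary data.** The laws of $(a,u)$ are translation invariant and the data are point samples. The losses are $\ell_N=\|D_N(G_N(a)-u)\|_N^2$ and $\ell_\infty=\|G(a)-u\|^2$.

Write $\mathcal E_{\mu,N}(G)=\mathbb E_\mu\ell_N$, and suppose $0\le\ell_N\le R_\ell$. Let $\hat G$ be an $\varepsilon_{\rm erm}$-approximate empirical risk minimizer for $n$ independent samples from $\mu$ on grid $N$. Let $\mathfrak R_n$ be the expected Rademacher complexity of that loss class. Let $W_1$ be the Wasserstein distance for the metric $\|a-a'\|+\|u-u'\|$.

**Theorem 2** (Transfer with a doubled mesh exponent). *Let Assumption 1 hold under $\mu$ and $\nu$, and let $N,N'\ge3$ and $K<\min(N,N')/2$. Put $\mathfrak m_N=\Psi(K,N)$ under (P1) and $\mathfrak m_N=N^{-2s}$ under (P2). Then*
$$\sup_G|\mathcal E_{\mu,N}(G)-\mathcal E_{\mu,\infty}(G)|\le C\,\mathfrak m_N,\tag{8}$$
*and with probability at least $1-\delta$,*
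$$\mathcal E_{\nu,N'}(\hat G)-\inf_G\mathcal E_{\nu,N'}(G)\le4\mathfrak R_n+R_\ell\sqrt{\frac{2\log(2/\delta)}n}+C\,W_1(\mu,\nu)+C\,\mathfrak m_{\min(N,N')}+\varepsilon_{\rm erm}.$$
*Here $C$ may also depend on the loss. For large enough $B_y$, the order in (8) is attained under each protocol.*

**Practical interpretation.** Table 2 evaluates Corollaries 1 and 2. The case $L=1$, $N'=\infty$ covers an upsample–activate–filter block with ideal filters.

Table 2: Exact aliasing order $\omega$ for $d=2$ and $K=M$.

| Oversampling $\rho$ | $1$ | $(1,\tfrac32)$ | $\tfrac32$ | $(\tfrac32,2)$ | $2$ | $(2,\tfrac52)$ |
|---|---|---|---|---|---|---|
| $s=2$ | 2 | 3 | 3.5 | 4 | 5 | 5 |
| $s=3$ | 3 | 5 | 5.5 | 7 | 8 | 9 |

Any fixed percentage of padding gains a full step. The customary ratios $3/2$ and $2$ lie exactly on thresholds, and for smooth data they collect only part of the next step. At $s=3$, the 3/2 rule gives order $5.5$, while every slightly larger fixed ratio gives order $7$. Formula (2) describes the crossover at finite $M$.

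## 7 Limitations and Scope

The results concern periodic domains, Cartesian grids and smooth activations. Periodic band-limited positional features can be treated as input channels in Theorem 1. Raw coordinate channels are not in $H^s(\mathbb T^d)$ and are excluded.

Our constants grow with depth and with $q$, and we have not optimized them. The lower bounds are worst-case over networks and inputs, so a trained model may alias less. In Theorem 2, sharpness is proved for the risk gap (8) and not for the excess risk. We report no experiments.

**Open problems.** The extremal inputs are spatially concentrated, so Gaussian random fields may obey a steeper staircase. It would also be useful to know how many steps survive for an activation with finitely many derivatives.

## References

- P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR* 3, 2002.
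- A. Bendahi, A. Fradin, J. Peralez, J. Digne, M. Nadri. Stability and discretization error of state space model neural operators. arXiv:2605.18905, 2026.
- J.-M. Bony. Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. ENS* 14, 1981.
- C. Canuto, M. Y. Hussaini, A. Quarteroni, T. Zang. *Spectral Methods: Fundamentals in Single Domains*. Springer, 2006.
- V. Duruisseaux, J. Kossaifi, A. Anandkumar. Fourier neural operators explained: a practical perspective. arXiv:2512.01421, 2025.
- W. Gao et al. Discretization-invariance? On the discretization mismatch errors in neural operators. *ICLR*, 2025.
- M. Giles, E. Süli. Adjoint methods for PDEs. *Acta Numerica* 11, 2002.
- T. Karras et al. Alias-free generative adversarial networks. *NeurIPS*, 2021.
- S. Kawada. Four-term finite-sample OOD transfer bound for Fourier neural operators. 2026.
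- S. Lanthaler, A. Stuart, M. Trautner. Discretization error of Fourier neural operators. arXiv:2405.02221, 2024.
- Z. Li et al. Fourier neural operator for parametric partial differential equations. *ICLR*, 2021.
- S. Orszag. On the elimination of aliasing in finite-difference schemes by filtering high-wavenumber components. *J. Atmos. Sci.* 28, 1971.
- G. Patterson, S. Orszag. Spectral calculations of isotropic turbulence: efficient removal of aliasing interactions. *Phys. Fluids* 14, 1971.
- B. Raonić et al. Convolutional neural operators for robust and accurate learning of PDEs. *NeurIPS*, 2023.
- A. Rodríguez-Muñoz, A. Torralba. Aliasing is a driver of adversarial attacks. arXiv:2212.11760, 2022.
- U. Subedi, A. Tewari. Is zero-shot super-resolution possible in operator learning? arXiv:2606.00296, 2026.
- M. Taylor. *Partial Differential Equations III*, 2nd ed. Springer, 2011.

## Appendix: Derivations

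### A. Reduction to Products (Lemma 1)

Let $v^\flat=\Pi_{\sqrt M}v$ and $v^\sharp=v-v^\flat$. By (F1), $v$ and $v^\flat$ are uniformly bounded and $\|v^\sharp\|_\infty\lesssim M^{-\gamma/2}$. Choose an integer $J\ge2A/\gamma$. Taylor's theorem gives, uniformly on the torus,
$$F(v)=\sum_{|\alpha|<J}f_\alpha\,(v^\sharp)^\alpha+O(M^{-A}),\qquad f_\alpha=\frac{(\partial^\alpha F)(v^\flat)}{\alpha!}.$$

By (F2), $\|f_\alpha\|_{H^s}\lesssim1$. Since $\|\partial^\beta v^\flat\|_\infty\lesssim M^{|\beta|/2}$, the chain rule also gives $\|f_\alpha\|_{H^l}\le C_lM^{l/2}$ for each integer $l\ge0$. Take $l\ge2A+d$ and apply (F1) with exponent $l$:
$$\|f_\alpha-\Pi_Mf_\alpha\|_\infty\lesssim M^{d/2-l}M^{l/2}\le M^{-A}.$$
We may therefore replace $f_\alpha$ by $\Pi_Mf_\alpha$. This function and the components of $v^\sharp$ lie in $\mathcal T_M$ and are bounded in $H^s$. ∎

### B. Lattice Collisions in a Product (Lemma 2)

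Constants here may depend on $J$. Normalize $\|f_i\|_{H^s}=1$, and append constant factors so that $J>q$. Permute and reflect coordinates so that $\xi^1\ge N$. Let $\psi=\sum_i|\hat f_i|$. By duality it suffices to bound
$$S=\sum_{k_0+\dots+k_J=\xi}\phi(k_0)\psi(k_1)\cdots\psi(k_J)$$
for $\phi\ge0$ supported on $Q_K$ with $\|\phi\|_2=1$.

*Step 1: At least $q$ frequencies are high.* At the cost of a factor $J!$, assume $k_1^1\ge\dots\ge k_J^1$. A nonzero term has
$$N\le K+(q-1)M+(J-q+1)k_q^1.$$
Since $N-K-(q-1)M=M+r>M/2$, this forces $k_q^1>M/(2J)$.

Let $g$ be the restriction of $\psi$ to $k^1>M/(2J)$, and let $w=\psi^{*(J-q)}$. Then $\|g\|_2\lesssim M^{-s}$, and $\|\langle\cdot\rangle^sw\|_2\lesssim1$ by the algebra property. We obtain
$$S\lesssim\sum_jw(j)\,(\phi*g^{*q})(\xi-j).$$

*Step 2: They lie near the band edge.* Call $K-k_0^1$ and $M-k_i^1$, $1\le i\le q$, the deficits. They are nonnegative. If $k_0+\dots+k_q=\xi-j$, their sum is
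$$K+qM-\xi^1+j^1\le j^1-r.$$
Set $\lambda_i=2^i(1+|r|)$ and
$$E_1=\{j:0\le j^1-r<\lambda_1\},\qquad E_i=\{j:\lambda_{i-1}\le j^1-r<\lambda_i\}\quad(i\ge2).$$
Only indices with $\lambda_i\lesssim M$ matter, because $w$ is supported on $Q_{JM}$. Let $\phi_i,g_i$ be the restrictions of $\phi,g$ to deficit less than $\lambda_i$. Then
$$S\lesssim\sum_iU_i\sum_{j\in E_i}w(j),\qquad U_i=\|\phi_i*g_i^{*q}\|_\infty.$$

The supports of $g_i$ and $\phi_i$ have sizes $\lesssim\lambda_iM^{d-1}$ and $\lesssim\min(\lambda_i,\kappa)\kappa^{d-1}$. For $q\ge2$, Young's inequality and Cauchy–Schwarz give
$$U_i\le\|g\|_2^2\,\|g_i\|_1^{q-2}\,\|\phi_i\|_1\lesssim T(\lambda_i).\tag{9}$$
For $q=1$, we have $U_i\le\|g\|_2\lesssim T(\lambda_i)$ as well.

By (F1), the first block contributes $\lesssim\max(1,r)^{-\gamma}T(\lambda_1)\lesssim\Phi$. On $E_i$ with $i\ge2$ we have $j^1\ge\lambda_i/4$. Hence $\sum_{E_i}w\lesssim\alpha_i\lambda_i^{-\gamma}$, where $\alpha_i=\|\langle\cdot\rangle^sw\mathbf 1_{E_i}\|_2$ and $\sum\alpha_i^2\lesssim1$. Thus
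$$S\lesssim\Phi+\sum_{i\ge2}\alpha_i\lambda_i^{-\gamma}U_i,\qquad\lambda_i^{-\gamma}T(\lambda_i)\lesssim\Phi.\tag{10}$$

*Step 3: Summation without a logarithm.* Put $g_0=0$. The increments $g_l-g_{l-1}$ have disjoint supports, and
$$\|g_i\|_1\lesssim(\lambda_iM^{d-1})^{1/2}\sum_{l\le i}2^{(l-i)/2}\|g_l-g_{l-1}\|_2.$$
By Young's inequality for sequences, $\|g_i\|_1\lesssim\beta_i(\lambda_iM^{d-1})^{1/2}M^{-s}$ with $\sum\beta_i^2\lesssim1$. In the same way, $\|\phi_i\|_1\lesssim\beta_i'(\lambda_i\kappa^{d-1})^{1/2}$ with $\sum\beta_i'^2\lesssim1$.

If $q\ge3$, then (9) improves to $U_i\lesssim\beta_iT(\lambda_i)$. If $q=2$ and $\lambda_i\le\kappa$, it improves to $U_i\lesssim\beta_i'T(\lambda_i)$. In both cases Cauchy–Schwarz bounds the corresponding part of (10) by $C\Phi$.

The remaining terms have $q=1$, or $q=2$ and $\lambda_i>\kappa$. There $T(\lambda_i)$ is independent of $i$ up to constants. The sum of $\lambda_i^{-\gamma}T(\lambda_i)$ is then geometric, and so is $\lesssim\Phi$. ∎

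### C. Extremal Inputs (Lemma 3)

One of the two terms in (2) is at least $\Phi/2$. In the first case take $\lambda=1+|r|$. In the second take a maximizer and replace it by $\min(\lambda,\lfloor M/2\rfloor+1)$, which changes it by at most a factor of two. In both cases $|r|\le\lambda-1\le M/2$ and $\lambda\le M$. Define
$$g=M^{-s}(\lambda M^{d-1})^{-1/2}\,\mathbf 1_{\{k\in Q_M:\ M-k^1\le\lambda-1\}},\qquad w=\lambda^{-s-d/2}\,\mathbf 1_{Q_{\min(M,2\lambda)}}.$$
Let $\hat a(k)=c\,(g(k)+g(-k)+w(k))$. Then $a$ is real, and $\|a\|_{H^s}\le1$ for a small constant $c$. All coefficients are nonnegative, so
$$\widehat{a^q}\gtrsim g^{*q},\qquad\widehat{a^{q+1}}\gtrsim g^{*q}*w.$$

Let $\eta=1/(2q+2)$, and with $l$ ranging over $2,\dots,d$ define
$$Z=\{k\in Q_K:K-k^1\le\eta(\lambda-1),\ |k^l|\le\eta K\},$$
$$Y=\{k\in Q_M:M-k^1\le\eta(\lambda-1),\ |k^l|\le\eta M\}.$$
Then $|Z|\asymp\min(\lambda,\kappa)\kappa^{d-1}$ and $|Y|\asymp\lambda M^{d-1}$. Call $j\in\mathbb Z^d$ admissible if $(\lambda-1)/2\le j^1-r\le\lambda-1$ and $|j^l|\le\eta\lambda$.

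Take an admissible $j$, any $k_0\in Z$ and any $k_1,\dots,k_{q-1}\in Y$. Set $k_q=\xi_N-j-k_0-\dots-k_{q-1}$. Its deficit is $j^1-r$ minus the other deficits, which total at most $(\lambda-1)/2$. So its deficit lies in $[0,\lambda-1]$. Its other coordinates have size at most $(q+1)\eta M\le M$. Therefore $k_q$ lies in the support of $g$, and counting the choices in $Y$ gives
$$g^{*q}(\xi_N-j-k_0)\gtrsim M^{-qs}(\lambda M^{d-1})^{(q-2)/2},\qquad k_0\in Z.$$

In the first case $j=0$ is admissible, since $-r=\lambda-1$. Summing squares over $Z$ gives $\|\Lambda_{\xi_N}(a^q)\|_2\gtrsim T(\lambda)$.

In the second case there are $\gtrsim\lambda^d$ admissible $j$. All lie in the support of $w$, since $|j^1|\le2(\lambda-1)\le M$. Their total weight is $\gtrsim\lambda^{-\gamma}$, so $\|\Lambda_{\xi_N}(a^{q+1})\|_2\gtrsim\lambda^{-\gamma}T(\lambda)$. ∎

### D. Evaluating the Rate (Corollaries 1 and 2)

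*Corollary 1.* For $N'>N$ we have $I_{N'}G_N(a)=G_N(I_Na)$. The map $I_N$ is bounded on $H^s$, takes values in $\mathcal T_{\lfloor N/2\rfloor}$, and fixes $\mathcal T_{\lceil N/2\rceil-1}$. So $\mathcal A_{\sup}$ is at least $\mathcal A$ with $M=\lceil N/2\rceil-1$. It is at most $\mathcal A$ with $M=\lfloor N/2\rfloor$ and a larger $B_x$.

It remains to show $\Phi\asymp\Psi$ when $N=2M+\epsilon$ with $\epsilon\in\{0,1,2\}$. The finitely many cases with $M<4$ only affect constants. For $M\ge4$ there are two cases.

- If $K-\epsilon<M/2$, then $q=2$, $r=\epsilon-K\le2$ and $1+|r|\asymp\kappa$. Hence $T(\lambda)\asymp\kappa^{d/2}M^{-2s}$ for all integers $\lambda>|r|$, and $\Phi$ has this order. Also $N-2K\asymp N$.
- Otherwise $q=1$, $\kappa\asymp N$ and $r=(N-2K+\epsilon)/2$. Hence $\Phi\asymp N^{-s}(N-2K)^{-\gamma}$.

Both agree with $\Psi$. ∎

*Corollary 2.* With $K=M$, we have $T(\lambda)\asymp M^{-q\gamma-d/2}(\lambda/M)^{(q-1)/2}$ for $1\le\lambda\le M$.

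If $p<2\rho<p+1$, then $|r|\asymp M$. Either $r<0$ and $q=p$, or $r>0$ and $q=p-1$. Both give $\Phi\asymp M^{-p\gamma-d/2}$.

If $2\rho=p$, then $q=p-1$ and $r=O(1)$. The maximum in (2) is attained up to constants at $\lambda\asymp1$ or at $\lambda=M$, and it dominates the first term. This gives $\Phi\asymp M^{-q\gamma-d/2-\min\{\gamma,(q-1)/2\}}$. ∎

### E. The Mesh Term for Truncated Inputs

Let $M=M_N$ and $a^\sharp=a-\Pi_Ma$. Theorem 1 and Appendix D give $\|\Pi_K(G_N-G)(\Pi_Ma)\|\lesssim\Psi$. To prove (8) under (P1), it remains to show
$$\|\Pi_K(G(a)-G(\Pi_Ma))\|\lesssim\Psi.\tag{11}$$

Let $X$ be a matrix field bounded in $H^s$, and put $X^\sharp=X-\Pi_{M-K}X$. Comparing spectra shows that $\Pi_K(Xa^\sharp)=\Pi_K(X^\sharp a^\sharp)$. Since $M+1-K\asymp N-2K$,
$$\begin{aligned}\|\Pi_K(Xa^\sharp)\|&\lesssim\|a^\sharp\|\min\{\|X^\sharp\|_\infty,\ \kappa^{d/2}\|X^\sharp\|\}\\&\lesssim N^{-s}\min\{(N-2K)^{-\gamma},\ \kappa^{d/2}(N-2K)^{-s}\}\lesssim\Psi.\end{aligned}\tag{12}$$
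The last step uses the first entry when $K>N/4$ and the second otherwise.

Let $\tilde v_t,\tilde z_t$ be the continuum states for the input $\Pi_Ma$. The field $S_t=\operatorname{diag}\int_0^1\sigma'(\tilde z_t+\tau(z_t-\tilde z_t))\,d\tau$ is bounded in $H^s$ by (F2). By induction, $v_t-\tilde v_t=X_ta^\sharp+R_t$, where $X_0=\mathcal P_{\rm in}$, $R_0=0$ and
$$X_{t+1}=S_tW_tX_t,\qquad R_{t+1}=S_t(W_t+\mathcal K_t)R_t+S_t\mathcal K_t(X_ta^\sharp).$$
Each $X_t$ is bounded in $H^s$, so (12) gives $\|R_t\|\lesssim\Psi$ inductively. Applying (12) to $X_L$ yields (11). ∎

### F. The Mesh Term for Stationary Data

By (F3) and (6), the quantities $\|\varepsilon_Nv_t\|$, $\|e_t\|_N$ and $\|\zeta_t\|_N$ are $O(N^{-s})$. Define continuum adjoint states, with componentwise products, by
$$\chi_L=\mathcal P_{\rm out}^*(G(a)-u),\qquad y_t=\sigma'(z_t)\chi_{t+1},\qquad\chi_t=(W_t+\mathcal K_t)^*y_t.$$
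They are bounded in $H^s$, and hence in $L^\infty$. Expanding the square gives
$$\ell_N=\|D_N(G(a)-u)\|_N^2+2\langle e_L,D_N\chi_L\rangle_N+O(N^{-2s}).$$
The network commutes with translations, so the first term has mean exactly $\mathcal E_{\mu,\infty}(G)$.

Taylor's theorem gives $e_{t+1}=(D_N\sigma'(z_t))\zeta_t+O(|\zeta_t|^2)$ at each node. Hence
$$\langle e_{t+1},D_N\chi_{t+1}\rangle_N=\langle\zeta_t,D_Ny_t\rangle_N+O(N^{-2s}).$$
For $f\in\mathcal T_K$ we have $\langle D_Nf,e\rangle_N=\langle f,D_N^{-1}e\rangle$. Inserting (5) therefore gives
$$\langle\zeta_t,D_Ny_t\rangle_N=\langle e_t,D_N\chi_t\rangle_N+\langle\mathcal K_t\varepsilon_Nv_t,y_t\rangle+\langle e_t,D_N\mathcal K_t^*\varepsilon_Ny_t\rangle_N+\langle\mathcal K_t\varepsilon_Nv_t,\varepsilon_Ny_t\rangle.$$
The last two terms are $O(N^{-2s})$.

By (1), the second term is an absolutely convergent sum of pairings of $\hat v_t(k+mN)$ with $\overline{\hat y_t(k)}$, where $m\ne0$. Translating the data by $x$ multiplies such a pairing by $e^{2\pi iNm\cdot x}$. By stationarity its mean is zero.

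Induction from $e_0=0$ gives $\mathbb E\langle e_L,D_N\chi_L\rangle_N=O(N^{-2s})$. This proves (8) under (P2), uniformly in $K$. ∎

### G. The Transfer Bound and Sharpness

Let $\bar G$ be any comparator. For each of $\hat G$ and $\bar G$, pass through the chain
$$\mathcal E_{\nu,N'}\to\mathcal E_{\nu,\infty}\to\mathcal E_{\mu,\infty}\to\mathcal E_{\mu,N}.$$
The outer steps cost $C\mathfrak m_{\min(N,N')}$ by (8), since $\mathfrak m_N$ decreases in $N$. The middle step costs $CW_1(\mu,\nu)$, because $\ell_\infty$ is uniformly Lipschitz in $(a,u)$ on the set (S1).

By symmetrization and bounded differences (Bartlett & Mendelson, 2002), each one-sided uniform deviation of the empirical risk is at most $2\mathfrak R_n+R_\ell\sqrt{\log(2/\delta)/(2n)}$ with probability at least $1-\delta/2$. Adding the two deviations and $\varepsilon_{\rm erm}$ bounds $\mathcal E_{\mu,N}(\hat G)-\mathcal E_{\mu,N}(\bar G)$. This proves the transfer inequality.

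For sharpness under (P1), let $\ell$ be the $L^2$ distance. Take the extremal pair $(G,a)$ of Theorem 1 with $M=M_N$ and $N'=\infty$, and let $\mu$ be the point mass at $(a,G(a))$. The continuum risk is zero, and the grid risk is $\gtrsim\Psi$.

For (P2), modify the network (7) by setting $W_0=0$ and $\mathcal K_0=\theta\Pi_0$. It returns $F$ applied to the mean of its input. Take $a=cN^{-s}\cos(2\pi Nx^1+\vartheta)$ with $\vartheta$ uniform and $c$ small, and take $u=F(0)$. The continuum risk is zero. The grid mean of $a$ is $cN^{-s}\cos\vartheta$ and $F'(0)\ne0$, so the grid risk is $\asymp N^{-2s}$. This completes Theorem 2.

Finally, suppose $N>2N'$ and give the same network the input $cN'^{-s}\cos(2\pi N'x^1)$, which $I_N$ fixes. It returns $F(0)$ on grid $N$ and $F(cN'^{-s})$ on grid $N'$. This proves Remark 2. ∎
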